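# Benign Overfitting without Variance: Necessary and Sufficient Conditions for Inputs with Polynomial Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the maximum margin classifier overfits benignly on a noisy binary mixture whose coordinates have polynomial tails of index $\alpha\in(0,2)$, and hence infinite variance. For arbitrary coordinate scales $\sigma_j$, some signal makes overfitting benign if and only if an effective rank computed from $\sigma_j^\alpha$, rather than $\sigma_j^2$, far exceeds the sample size. As a result, heavy tails make overfitting benign for power-law spectra on which it is never benign for Gaussian inputs. For equal scales, we give a necessary and sufficient condition on the sample size $n$, the dimension $p$ and the center $\mu$. When $\alpha\ge1$, the condition is $p\gg n$ and $\|\mu\|^{2\alpha}\gg pn^{1-\alpha}\log(p/n)$. We also compute the excess error with its exact constant. The formula shows that for $\alpha<1$, more data can destroy benign overfitting, and that at the threshold interpolation beats every fixed level of ridge regularization.

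## 1 Introduction

Models that fit noisy labels exactly can still predict well [23]. This phenomenon, called benign overfitting, is best understood for linear models with light-tailed inputs. There it is governed by the covariance spectrum: noise is harmless when many directions of small variance can absorb it [2].

For classification, the standard test case is the mixture model of Chatterji and Long [7]. Okudo and Kobayashi [16] observed that neural network features often have tails heavier than Gaussian. They extended the analysis to stretched exponential tails and asked what happens under polynomial tails. Hashimoto et al. [10] reached inputs with slightly more than two moments. In these works the Gaussian picture survives. Without a variance the question is different, because there is no covariance, and the Euclidean norm of a classifier no longer determines the size of its test noise.

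In this work, we treat every tail index $\alpha\in(0,2)$ and find two opposite effects. Heavy tails make label noise easier to absorb, so more spectra admit benign overfitting (Theorem 4). They also make the signal harder to learn, so the threshold on $\|\mu\|$ rises polynomially (Theorems 6 and 7). Both effects are described by necessary and sufficient conditions.

### 1.1 Related works

**Benign overfitting in classification:** Sub-gaussian mixtures are studied in [6, 7, 22]. Tsigler et al. [20] analyze ridge regression on anisotropic mixtures, and Montanari et al. [15] prove universality for maximum margin classifiers. The closest work is [10], which allows unequal sample norms and weights samples by their inverse squared norms, as we do. Its error bounds involve the covariance. Shamir [17] showed that the maximum margin classifier minimizes a weighted squared hinge loss on the leading coordinates. We use this idea for Theorem 4(a).

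**The role of the spectrum:** The effective rank criterion for regression is due to Bartlett et al. [2]. Barzilai and Shamir [3] treat general norms under sub-gaussian inputs. Mallinar et al. [14] associate power-law spectra with overfitting that is not benign.

**Infinite variance:** Adomaityte et al. [1] apply the replica method to Gaussian clusters with a random scale when $p\asymp n$. Takanami et al. [19] derive limiting errors of regularized empirical risk minimization with i.i.d. heavy-tailed entries. Our subject is interpolation, with arbitrary growth of $p$. Our tools are related to the distance and singular value estimates in [4, 9] and to the counting method of [12].

## 2 Preliminaries

### 2.1 Notation

We write $\|u\|$ for the Euclidean norm, $\|u\|_\alpha^\alpha=\sum_j|u_j|^\alpha$, and $\|u\|_K^2=u^TKu$. The vector $u_J$ keeps the coordinates in $J$, and $\mathbf 1$ is the all-ones vector. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ depend only on fixed parameters.

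### 2.2 Random variables with polynomial tails

**Definition 1.** A random variable $\xi$ has *tail index* $\alpha\in(0,2)$ if it is symmetric and $t^\alpha\,\mathbb P[|\xi|>t]\to1$ as $t\to\infty$.

**Example 2.** After rescaling, the Cauchy law ($\alpha=1$), Student's law with $\alpha$ degrees of freedom, and the symmetric $\alpha$-stable law satisfy Definition 1.

Let $W$ be the symmetric stable variable with this normalization, and put
$$G(x)=\mathbb P[W>x^{-1/\alpha}].$$
The function $G$ increases from $0$ to $1/2$, and $G(x)\sim x/2$ as $x\to0$. Let $S>0$ be the stable variable with $\mathbb Ee^{-tS}=\exp(-\Gamma(1-\alpha/2)t^{\alpha/2})$. For $\gamma\ge0$, put $\kappa_\theta=\mathbb E(S+\gamma)^{-\theta}$. Unless stated otherwise, $\gamma=0$.

### 2.3 Data generation process

The $n$ samples are independent copies of $(x,y)$, generated as follows.

1. Draw $\tilde y$ uniformly from $\{\pm1\}$.
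2. Let $q=(\sigma_j\xi_j)_{j\le p}$, where $\sigma_1\ge\dots\ge\sigma_p>0$ and the $\xi_j$ are i.i.d. with tail index $\alpha$.
3. Set $x=U(\tilde y\mu+q)$, where $U$ is orthogonal and $\mu\ne0$.
4. Set $y=s\tilde y$, where $s$ is an independent sign with $\mathbb P[s=-1]=\eta$.

Put $\rho=1-2\eta$. The error of $w$, with ties broken at random, is
$$\mathrm{Err}(w)=\mathbb P[y\,w\cdot x<0]+\tfrac12\mathbb P[w\cdot x=0].$$

### 2.4 Maximum margin algorithm

The maximum margin classifier minimizes $\|w\|$ subject to $y_i\,w\cdot x_i\ge1$ for all $i$. It is the limiting direction of gradient descent on the logistic loss with a small enough learning rate [18]. We denote it by $w$ or $w_0$. For comparison, when $\gamma>0$, let $w_\gamma$ minimize
$$\sum_i(1-y_i\,w\cdot x_i)_+^2+\gamma p^{2/\alpha}\|w\|^2.$$

**Definition 3.** Overfitting is *benign* if the sample is separable w.h.p. and $\mathrm{Err}(w_0)\to\eta$ in probability.

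### 2.5 Assumptions

Throughout, the law of $\xi_1$ and the noise level $\eta\in(0,1/2)$ are fixed, while $p,\sigma,\mu,U$ depend arbitrarily on $n$. Define
$$\Lambda_k=\sum_{j>k}\sigma_j^\alpha,\qquad r_k=\Lambda_k/\sigma_{k+1}^\alpha,$$
with $r_k=0$ for $k\ge p$. Setting $\alpha=2$ gives the effective rank of [2]. Theorem 4 refers to two conditions.

- **(A1)** There is $k=o(n)$ with $r_k/n\to\infty$.
- **(A2)** For such a $k$, $\displaystyle\sum_j\frac{n\mu_j^2}{(\Lambda_k+n\sigma_j^\alpha)^{2/\alpha}}\to\infty$.

## 3 Main results

### 3.1 Which spectra admit benign overfitting

**Theorem 4.**

(a) Under (A1) and (A2), overfitting is benign.

(b) If (A1) fails, overfitting is not benign for any choice of $\mu$.

Condition (A2) holds in any direction once $\|\mu\|$ is large enough, so (A1) is exactly the requirement on the scales. Since $r_k$ is nonincreasing in $\alpha$, heavier tails can only enlarge the class of admissible spectra.

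**Corollary 5.** Let $\sigma_j^2=j^{-\tau}$ for a fixed $\tau\ge0$. Some $\mu$ makes overfitting benign if and only if $p/n\to\infty$ and $\tau\le2/\alpha$. If the $\xi_j$ are Gaussian instead and $\tau>1$, overfitting is not benign for any $p$ and $\mu$.

The same contrast holds for bounded inputs. Truncating $\xi_j$ at $(n^2p)^{1/\alpha}$ leaves the sample and a test point unchanged w.h.p., and gives a covariance proportional to $\mathrm{diag}(\sigma_j^2)$. So for $1<\tau\le2/\alpha$, two product distributions with the same covariance fall on opposite sides.

### 3.2 Signal threshold

In the rest of this section, $\sigma_j=1$ for all $j$.

**Theorem 6.** Put $t_j=p^{1/\alpha}|\mu_j|/(n\|\mu\|^2)$. Overfitting is benign if and only if all of the following hold:
$$\text{(i) }\frac np\to0,\qquad \text{(ii) }\frac{p\,n^{1-\alpha}\log(p/n)}{\|\mu\|^{2\alpha}}\to0,$$
$$\text{(iii) }\frac{\|\mu\|_\alpha}{\|\mu\|^2}\to0,\qquad \text{(iv) }\frac np\sum_j\min(t_j^\alpha,t_j^2)\to0.$$
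For $\alpha\ge1$, conditions (iii) and (iv) follow from (i) and (ii).

Thus $p\gg n$ suffices for every tail index, whereas [16] assumes $p\gtrsim n^2$. Formally setting $\alpha=2$ in (ii) and dropping the logarithm gives the familiar condition $n\|\mu\|^4\gg p$.

### 3.3 Exact generalization error

Put
$$\omega=\frac{\kappa_1n\|\mu\|^2}{p^{2/\alpha}},\qquad m=\frac{\rho\,\omega}{1+\omega},$$
$$X_n=\frac{\|\mu\|_\alpha^\alpha}{\|\mu\|^{2\alpha}}+\kappa_\alpha\,\frac np\log\frac pn\left[(1-\eta)\Big(\frac1m-1\Big)^\alpha+\eta\Big(\frac1m+1\Big)^\alpha\right].$$

**Theorem 7.** Fix $\gamma\ge0$ and let $p/n\to\infty$. If $\alpha<1$, assume also that either $p^{1-\alpha}\le n^{1-\alpha/2}$ or $1/p\ll\omega\ll p$. Then
$$\mathrm{Err}(w_\gamma)-\eta=(1+o_P(1))\,\rho\,G(X_n).$$

The approximation is relative, so it gives the exact rate in the benign phase.

**Example 8.** For $\alpha=1$ and $\gamma=0$, we have $G(x)=\pi^{-1}\arctan(\pi x/2)$ and
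$$X_n=\frac{\|\mu\|_1}{\|\mu\|^2}+\frac{\log(p/n)}{\rho}\left(\frac p{\|\mu\|^2}+\frac{8\eta(1-\eta)}{\pi}\frac np\right).$$
For $\alpha=1/2$ and $\mu=p^{1.4}e_1$, the error tends to $\eta$ with $n\sim p^{0.7}$ samples. It tends to $1/2$ with $n\sim p^{0.9}$ samples from the same distribution.

**Corollary 9.** In Theorem 7, suppose that (iii) holds and that the ratio in (ii) tends to $x\in(0,\infty)$. Then, in probability,
$$\mathrm{Err}(w_\gamma)\to\eta+\rho\,G\big(x\kappa_\alpha/(\rho\kappa_1)^\alpha\big).$$
This limit is strictly increasing in $\gamma$ for $\alpha<1$, constant for $\alpha=1$, and strictly decreasing for $\alpha>1$.

## 4 Sketch of proofs

This section states the lemmas. Complete proofs are in Appendix B.

By rotation invariance, we take $U=I$. By symmetry, $y_ix_i=s_i\mu+q_i$, where the $q_i$ are copies of $q$ independent of the signs $s_i$. We also write $s$ for the vector of these signs. A common rescaling of the inputs does not change the error of $w_0$. With $M=w\cdot\mu$,
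$$\mathrm{Err}(w)=\eta+\rho\big(\mathbb P[w\cdot q>M]+\tfrac12\mathbb P[w\cdot q=M]\big).\tag{1}$$

The first lemma shows that test noise is measured by the $\ell^\alpha$ norm. Here $\xi$ is a vector of i.i.d. coordinates.

**Lemma 10.**

(a) $\mathbb E\min(1,(u\cdot\xi)^2)\le\mathbb E\min(1,\sum_ju_j^2\xi_j^2)\le C\|u\|_\alpha^\alpha$.

(b) If $\|u\|_\infty=o(1+\|u\|_\alpha)$, then $\mathbb P[u\cdot\xi>1]\sim\mathbb P[u\cdot\xi\ge1]\sim G(\|u\|_\alpha^\alpha)$.

(c) $\mathbb P[u\cdot\xi>1]\ge c\min(1,\|u\|_\alpha^\alpha)$.

In particular, $\mathrm{Err}(w)\to\eta$ in probability if and only if
$$M>0\text{ w.h.p.}\quad\text{and}\quad\sum_j\sigma_j^\alpha|w_j|^\alpha=o_P(M^\alpha).\tag{2}$$

The next lemma gives averaged forms of near orthogonality, which replace operator norm concentration.

**Definition 11.** A matrix $A$ with $n$ independent rows $a_i=(\pi_j^{1/\alpha}\xi_{ij})_j$ is *flat* if $\sum_j\pi_j=1$ and $0\le\pi_j\le\delta/n$, where $\delta\to0$.

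**Lemma 12.** Let $A$ be flat and let $P$ project onto its row space. Let $\Pi$ project onto $e^\perp$, where $e$ is a deterministic vector, possibly zero. Put $K=A\Pi A^T+\gamma I$, $R_i=\|a_i\|^2+\gamma$ and $R=\mathrm{diag}(R_i)$. Then $K$ is invertible w.h.p. For $u\in\mathbb R^n$ independent of $A$, the following hold.

(a) $\mathbb P[u^TK^{-1}u>x\|u\|^2]\le C/x+o(1)$, and $\|K^{-1}u-R^{-1}u\|_K=O_P(\delta^{\alpha/8}\|u\|)$.

(b) $R_1\to S+\gamma$ in law. If $\|u\|_\infty\le C$ and $\theta>0$, then $\sum_iu_iR_i^{-\theta}=\kappa_\theta\sum_iu_i+o_P(n)$.

(c) $\|Pe\|=O_P(\sqrt\delta\|e\|)$. If $\gamma=0$, then $\|\Pi A^TK^{-1}u-A^TR^{-1}u\|=o_P(\|u\|)$.

(d) With $\hat a_i=a_i/\|a_i\|$,
$$F:=\sup_{x\in[-1,1]^n}\sum_{i\ne l}x_ix_l\,\hat a_i\cdot\hat a_l=o_P(n).$$

For Theorem 4(a), parts (a)–(c) produce an interpolator of squared norm about $n\kappa_1(1-\rho^2)$. Part (d) then shows that every interpolator this short is benign.

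For Theorem 4(b), we first show that a benign classifier cannot store noisy labels in the leading coordinates.

**Lemma 13.** Let $1/n\le\varepsilon\to0$ and $\ell=\lceil n\log(1/\varepsilon)\rceil$. Then
$$\sup_{\|u\|_\alpha^\alpha\le\varepsilon}\#\Big\{i\le n:\Big|\sum_{j\le\ell}u_j\xi_{ij}\Big|>\tfrac12\Big\}=o_P(n).$$

If (A1) fails, many leading coordinates have one very large entry, located at a noisy sample. Storing those labels there would be cheaper, which contradicts optimality.

For equal scales, divide the inputs by $p^{1/\alpha}$ and write
$$A=p^{-1/\alpha}(\xi_{ij}),\qquad\nu=p^{-1/\alpha}\mu,\qquad\delta=n/p\to0,\qquad L=\log(p/n).$$
The next lemma is the source of the logarithm in Theorems 6 and 7.

**Lemma 14.** W.h.p., the following hold simultaneously for all $\lambda\in\mathbb R^n$, with $v=A^T\lambda$.

(a) $\|v\|_\alpha^\alpha=(1+o(1))L\|\lambda\|_\alpha^\alpha+O\big((nL)^{1-\alpha/2}\|v\|^\alpha\big)$.

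(b) $\|\lambda\|_\alpha^\alpha\le C(nL^2)^{1-\alpha/2}\|v\|^\alpha$.

(c) $\#\{j:|v_j|>t\}\le C(t^{-\alpha}\|\lambda\|_\alpha^\alpha+nL)$ for all $t>0$.

(d) The set $J=\{j:|v_j|^\alpha>L\|\lambda\|_\alpha^\alpha/p\}$ satisfies $|J|\le Cp/L$ and $\|v_{J^c}\|_\alpha^\alpha=o(L)\|\lambda\|_\alpha^\alpha$.

With $K=AA^T+\gamma I$, define
$$\Phi(u)=\arg\max_{\lambda\ge0}\big(u\cdot\lambda-\tfrac12\|\lambda\|_K^2\big),\qquad\zeta(t)=\nu\cdot A^T\Phi(\mathbf 1-ts).$$

**Lemma 15.** The rescaled classifier $w=p^{1/\alpha}w_\gamma$ exists w.h.p., and $\|w\|=O_P(\sqrt n)$. Put $M=w\cdot\nu$.

(a) $M=(1+o_P(1))m+O_P\big(\sqrt{\omega/p}\,/(1+\omega)\big)$. If $\omega\to0$, then $(1+o_P(1))M=(1+o_P(1))m+\zeta(0)$.

(b) If $\omega=o(p)$ or $p^{1-\alpha}\le n^{1-\alpha/2}$, then $\|w\|_\alpha^\alpha=(1+o_P(1))\,pm^\alpha X_n$. Moreover, $pm^\alpha X_n\ge cnL$.

The last lemma decides when the fluctuation $\zeta(0)$ can reverse the classifier.

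**Lemma 16.** Let $\gamma=0$ and $x=x_n>0$, and put $\Psi(x)=\delta\sum_j\min(|\nu_j/x|^\alpha,|\nu_j/x|^2)$. If $\Psi(x)\to0$, then $\zeta(0)=o_P(x)$. If $\Psi(x)\ge c$, then $\mathbb P[\zeta(0)<-x]\not\to0$.

Theorems 6 and 7 follow from Lemmas 10, 15 and 16.

## 5 Conclusion

For inputs of tail index $\alpha<2$, we have shown the following.

1. The spectra that admit benign overfitting are determined by the effective rank of $(\sigma_j^\alpha)$.
2. For equal scales, the signal threshold and the excess error are explicit.
3. At $\alpha=1$, the effects of additional data and of regularization both reverse.

Several questions remain open.

1. We have not found the sharp signal threshold for unequal scales. Condition (A2) is only sufficient.
2. For $\alpha<1$ and very large $p$, Theorem 6 decides whether overfitting is benign, but Theorem 7 does not give the error for every $\mu$.
3. Our proofs use symmetric, independent coordinates and independent label flips.

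## References

[1] U. Adomaityte, G. Sicuro, P. Vivo. Classification of heavy-tailed features in high dimensions: a superstatistical approach. arXiv:2304.02912.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.

[4] C. Bordenave, P. Caputo, D. Chafaï. Spectrum of non-Hermitian heavy tailed random matrices. *Comm. Math. Phys.*, 2011.

[5] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[6] Y. Cao, Q. Gu, M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.

[7] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

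[9] Y. Han. The smallest singular value for rectangular random matrices with Lévy entries. arXiv:2412.06246.

[10] I. Hashimoto, S. Volgushev, P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538.

[11] O. Kallenberg. *Foundations of Modern Probability*. Springer, 2002.

[12] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.

[15] A. Montanari, F. Ruan, B. Saeed, Y. Sohn. Universality of max-margin classifiers. arXiv:2310.00176.

[16] K. Okudo, K. Kobayashi. Benign overfitting under learning rate conditions for α sub-exponential inputs. arXiv:2409.00733.

[17] O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489.

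[18] D. Soudry et al. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[19] K. Takanami, T. Takahashi, Y. Kabashima. Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data. arXiv:2610.07637.

[20] A. Tsigler, L. Chamon, S. Frei, P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] K. Wang, C. Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting, and regularization. *SIAM J. Math. Data Sci.*, 2022.

[23] C. Zhang et al. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

## A Concentration inequalities and limit theorems

We use the following standard results.

**Proposition 17 (VC inequality [5]).** Suppose a class of sets has at most $e^D$ traces on any $2N$ points, where $D\ge1$. For $N$ i.i.d. points, with probability at least $1-8e^{-D}$, every set $E$ in the class satisfies
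$$\big|\#\{\text{points in }E\}-N\mathbb P[E]\big|\le C\big(\sqrt{N\mathbb P[E]D}+D\big).$$
For unions of two halfspaces in dimension $d\le N$, one may take $D=Cd\log(eN/d)$.

**Proposition 18 (Symmetrization and contraction [13]).** If $\varphi$ is $1$-Lipschitz, the $b_i$ are independent, and the $\epsilon_i$ are independent uniform signs, then
$$\mathbb E\sup_u\sum_i\big(\varphi(b_i\cdot u)-\mathbb E\varphi(b_i\cdot u)\big)\le2\,\mathbb E\sup_u\sum_i\epsilon_ib_i\cdot u.$$

**Proposition 19 (Talagrand; see [21]).** A nonnegative, convex, $1$-Lipschitz function $f$ of independent uniform signs satisfies $\mathbb P[|f-(\mathbb Ef^2)^{1/2}|>x]\le Ce^{-cx^2}$.

**Proposition 20 ([8, 11]).**

(a) As $t\downarrow0$, $\log\mathbb Ee^{it\xi_1}\sim\log\mathbb Ee^{itW}=-c\,t^\alpha$ and $1-\mathbb Ee^{-t\xi_1^2}\sim\Gamma(1-\alpha/2)t^{\alpha/2}$.

(b) For each $n$, let $\chi_1,\dots,\chi_n$ be i.i.d. and symmetric. Then $\sum_i\chi_i\to0$ in probability if and only if $n\,\mathbb E\min(1,\chi_1^2)\to0$. Any limit law of such sums is infinitely divisible, and is a point mass if its support is bounded.

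## B Missing proofs

Flipping the signs of entries, rows or columns of $A$ preserves its law. We often average over such signs with everything else fixed. We also pass freely to subsequences.

### B.1 Proof of Lemma 10

(a) The first inequality is Jensen's inequality over the signs. For the second, sum over $j$ the bound
$$\mathbb E\min(1,u_j^2\xi_j^2)=\int_0^1\mathbb P[u_j^2\xi_j^2>y]\,dy\le C|u_j|^\alpha.$$

(b) We may assume that $x=\|u\|_\alpha^\alpha$ converges in $[0,\infty]$. If the limit is positive, then $\|u\|_\infty/\|u\|_\alpha\to0$. By Proposition 20(a), $u\cdot\xi/\|u\|_\alpha\to W$ in law, which gives the claim.

If $x\to0$, call a term $u_j\xi_j$ large when its modulus exceeds $h=x^{1/(4\alpha)}$. Two large terms occur with probability $O(x^{3/2})$. The sum of the other terms is centered, with variance $O(xh^{2-\alpha})=o(x)$. So for fixed $\varepsilon>0$, outside an event of probability $o(x)$, the sum $u\cdot\xi$ is within $\varepsilon$ of its only large term, or of zero if there is none. Also,
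$$\mathbb P[\max_ju_j\xi_j>1\pm\varepsilon]\sim(1\pm\varepsilon)^{-\alpha}x/2.$$
Letting $\varepsilon\to0$ gives the claim.

(c) For small $\|u\|_\alpha$, use (b). Otherwise shrink $u$ by a scalar, which cannot increase the probability. ∎

### B.2 Proof of Lemma 12

**Lemma 21.** Let $a=(\pi_j^{1/\alpha}\xi_j)_j$, where $\sum_j\pi_j\in[1/2,1]$, $\pi_j\le\delta/n$ and $\delta\le1/8$. There is $d_0=d_0(n,\delta)>0$ with the following property. For every fixed subspace $V$ of dimension at most $n$, with projection $P_V$, the distance $d=\mathrm{dist}(a,V)$ satisfies
$$\mathbb P[d\le d_0]\le Ce^{-cn/\delta},\qquad\mathbb E[d^{-\theta};d>d_0]\le C_\theta\quad(\theta>0),$$
$$\mathbb E\min(1,\|P_Va\|^2)\le C\delta^{\alpha/2}.$$

*Proof.* Let $Q=I-P_V$. At most $2n$ indices have $Q_{jj}<1/2$, so the remaining indices have total weight at least $1/4$. For $u\ge u_0=(C\delta/n)^{1/\alpha}$, we have $\mathbb P[u<|a_j|\le2u]\ge c\pi_ju^{-\alpha}$. By Chernoff's bound, the set
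$$J=\{j:Q_{jj}\ge1/2,\ u<|a_j|\le2u\}$$
has at least $cu^{-\alpha}$ elements, except with probability $e^{-cu^{-\alpha}}$.

As a function of the signs on $J$, the distance $d=\|Qa\|$ is convex and $2u$-Lipschitz, with mean square at least $u^2|J|/2$. Proposition 19 gives
$$\mathbb P[d\le cu^{1-\alpha/2}]\le Ce^{-cu^{-\alpha}}\qquad(u\ge u_0).$$
The first two claims follow with $d_0=cu_0^{1-\alpha/2}$.

By sign averaging, Lemma 10(a) and Hölder's inequality, the last expectation is at most
$$C\sum_j\pi_j(P_V)_{jj}^{\alpha/2}\le C\Big(\sum_j\pi_j(P_V)_{jj}\Big)^{\alpha/2}\le C\delta^{\alpha/2}.\qquad∎$$

*Proof of Lemma 12.* (a) Let $V_i$ be spanned by $e$ and the rows other than $a_i$, and put $d_i=\mathrm{dist}(a_i,V_i)$. We restrict to the event $\min_id_i>d_0$, which holds w.h.p. and is invariant under row signs. On this event $K$ is invertible, and
$$1/(K^{-1})_{ii}=\min_{x:\,x_i=1}x^TKx\ge d_i^2+\gamma.$$
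The average of $u^TK^{-1}u$ over row signs is $\sum_iu_i^2(K^{-1})_{ii}$. Lemma 21 and Markov's inequality give the first claim.

Since $K_{ii}\le R_i$, the average of $\|K^{-1}u-R^{-1}u\|_K^2$ is at most $\sum_iu_i^2((K^{-1})_{ii}-R_i^{-1})$. As $R_i=d_i^2+\gamma+\|P_{V_i}a_i\|^2$,
$$(K^{-1})_{ii}-R_i^{-1}\le(d_i^{-2}+d_i^{-4})\min(1,\|P_{V_i}a_i\|^2).$$
By Cauchy–Schwarz and Lemma 21, this has mean $O(\delta^{\alpha/4})$ on our event.

(b) Proposition 20(a) gives convergence of the Laplace transform of $R_1$. Lemma 21 with $V=\{0\}$ bounds its negative moments, so Chebyshev's inequality applies.

(c) Averaging over column signs gives $\mathbb E\|Pe\|^2=\sum_je_j^2\,\mathbb EP_{jj}$. Let $c_j$ be column $j$, and let $K_j$ be the Gram matrix of the rows with that column deleted. When $K_j$ is invertible, $P_{jj}\le\min(1,c_j^TK_j^{-1}c_j)$. The calculation in (a), conditionally on $c_j$, gives
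$$\mathbb EP_{jj}\le C\,\mathbb E\min(1,\|c_j\|^2)+Cne^{-cn/\delta}\le C\delta.\tag{3}$$
This proves the first claim. The norm in the second claim is at most
$$\|K^{-1}u-R^{-1}u\|_K+\frac{\|Pe\|}{\|e\|}\|A^TR^{-1}u\|,$$
where the last term is absent if $e=0$. The sign average of $\|A^TR^{-1}u\|^2$ is $\sum_iu_i^2/R_i=O_P(\|u\|^2)$.

(d) The matrix $\Sigma=\mathbb E\hat a_1\hat a_1^T$ is diagonal, with the convention $\hat a_1=0$ if $a_1=0$. Applying (3) to a single row, with $\delta/n$ in place of $\delta$, gives $\|\Sigma\|_{\rm op}\le C\delta/n$.

Let $I$ be a uniformly random subset of the rows, and put $v_x=\sum_{i\in I}x_i\hat a_i$. Then
$$F\le4\,\mathbb E_I\sup_x\sum_{l\notin I}|\hat a_l\cdot v_x|,\qquad\|v_x\|^2\le n+F.$$
Apply Proposition 18 conditionally on $I$ and the rows in $I$. The symmetrized supremum is $\sum_{i\in I}|\hat a_i\cdot\sum_{l\notin I}\epsilon_l\hat a_l|$, whose mean is at most $n\sqrt{n\|\Sigma\|_{\rm op}}$. Hence
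$$\mathbb EF\le4n\sqrt{\|\Sigma\|_{\rm op}(n+\mathbb EF)}+8n\sqrt{n\|\Sigma\|_{\rm op}},$$
and so $\mathbb EF=O(n\sqrt\delta)$. ∎

### B.3 Proof of Lemma 13

Write $b_i=(\xi_{ij})_{j\le\ell}$. Split $u=u'+u''$, where $u'$ keeps the entries of modulus above $n^{-1/\alpha}$. Then $u'$ has at most $\varepsilon n$ nonzero entries, and $\|u''\|^2\le\varepsilon n^{1-2/\alpha}$.

The sets $\{b:|b\cdot u'|>1/4\}$ have probability $O(\varepsilon)$. They have at most $(e\ell/(\varepsilon n))^{\varepsilon n}(C/\varepsilon)^{C\varepsilon n}=e^{o(n)}$ traces on $2n$ points. By Proposition 17, they contain $o_P(n)$ rows, uniformly in $u'$.

For $u''$, discard the rows with $\|b_i\|>n^{1/\alpha}\varepsilon^{-1/4}$. By Lemma 10(a), their expected fraction is $O(\varepsilon^{\alpha/4}\ell/n)=o(1)$. For the remaining rows, Proposition 18 and Lemma 10(a) give
$$\mathbb E\sup_{u''}\sum_i\min(1,4|b_i\cdot u''|)\le Cn\sqrt\varepsilon+8n\varepsilon^{1/4}=o(n).\qquad∎$$

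### B.4 Proof of Theorem 4(a)

Rescale so that $\Lambda_k=1$. Let $A$ have rows $a_i=q_i$, and split the coordinates into $H=\{j\le k\}$ and $T=\{j>k\}$. The matrix $A_T$ is flat, with $\delta=n/r_k$. Apply Lemma 12 to it with $e=\mu_T$, and put $D=\Pi A_T^TK^{-1}$. Then
$$A_TDy=y,\qquad\mu_T\cdot Dy=0,\qquad\|Dy\|^2=y^TK^{-1}y.$$

**Step 1: there is $g$ with $Ag=0$, $\mu\cdot g=1$ and $\|g\|^2=o_P(n)$.** We may assume that the sum in (A2) diverges over $T$ or over $H$. In the first case, take $g=(I-P)\mu_T/\|(I-P)\mu_T\|^2$ and use Lemma 12(c).

In the second case, let $c_j$ be the columns of $A$. Put $u_j=\mu_j/(1+\|c_j\|^2)$ for $j\in H$, and $Q=\mu_H\cdot u$. The average of $\|u\|^2+\|A_Hu\|^2$ over column signs equals $Q$. By Lemma 12(a), the vector $g=(u,-DA_Hu)/Q$ therefore has $\|g\|^2=O_P(1/Q)$.

It remains to show that $nQ\to\infty$. By Lemma 10(a), for $t\ge2$,
$$\mathbb P[1+\|c_j\|^2>t(1+n\sigma_j^\alpha)^{2/\alpha}]\le Ct^{-\alpha/2}.$$
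By Markov's inequality, such indices carry at most half of the sum over $H$ in (A2), except with probability $Ct^{-\alpha/2}$. When they do, $nQ$ is at least that sum divided by $2t$. Thus $nQ\to\infty$ in probability.

**Step 2: an upper bound on $\|w\|$.** The vector $\rho g+(0,D(\mathbf 1-\rho s))$ has all margins equal to one. Since $\mathbb E(1-\rho s_1)^2=1-\rho^2$, Lemma 12(a,b) gives
$$\|w\|^2\le n\big(\kappa_1(1-\rho^2)+o_P(1)\big).\tag{4}$$

**Step 3: a lower bound on $\|w\|$.** Fix $B>0$, and let $x_i$ be $\hat a_{i,T}\cdot w_T$ clipped to $[-B,B]$. Then
$$\|w_T\|^2\ge2\sum_ix_i\,\hat a_{i,T}\cdot w_T-\Big\|\sum_ix_i\hat a_{i,T}\Big\|^2\ge\sum_ix_i^2-B^2F.$$
The margin constraints give
$$x_i^2\ge\min\big(B^2,(1-s_iM-a_{i,H}\cdot w_H)_+^2/R_i\big).$$
The superlevel sets of the right side are halfspaces in $(s_i,a_{i,H},\sqrt{R_i})$, a vector of dimension $o(n)$. By Proposition 17, integrated over levels, we may replace the sample mean by an expectation, uniformly in $(M,w_H)$. With (4), this gives
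$$\mathbb E\min\big(B^2,(1-sM-Y)_+^2/\|q_T\|^2\big)\le\kappa_1(1-\rho^2)+o_P(1).\tag{5}$$
Here the expectation is over a fresh pair $(s,q)$, and $Y=q_H\cdot w_H$.

**Step 4: conclusion.** Pass to a subsequence along which the remainder in (5) vanishes almost surely for every integer $B$. The variable $Y$ is symmetric and independent of $(s,q_T)$. If $M$ were unbounded, or the laws of $Y$ were not tight, the left side of (5) would have upper limit at least $cB^2$ for every $B$. This is impossible.

So we may take a limit $(M,Y)$. Letting $B\to\infty$ gives $\mathbb E(1-sM-Y)_+^2\le1-\rho^2$. On the other hand, symmetry and convexity give
$$\mathbb E(1-sM-Y)_+^2\ge\mathbb E(1-sM)_+^2\ge1-\rho^2.$$
The middle expression is convex in $M$ and equals $1-2\rho M+M^2$ on $[-1,1]$. Equality therefore forces $M=\rho$. Since $1\pm\rho>0$, it also forces $Y=0$.

Hence $M\to\rho$ and $q_H\cdot w_H\to0$ in probability. Finally, by Hölder's inequality,
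$$\sum_{j>k}\sigma_j^\alpha|w_j|^\alpha\le(\delta\|w\|^2/n)^{\alpha/2}=o_P(1),$$
so $q_T\cdot w_T\to0$ in probability. Now apply (1). ∎

### B.5 Proof of Theorem 4(b)

If (A1) fails, a diagonal argument gives constants $\theta\in(0,1)$ and $C_0$, and a subsequence along which $r_k\le C_0n$ for $k=\lfloor\theta n\rfloor$.

Suppose that overfitting is benign, and put $M_1=1+M$. By (2), there is a deterministic sequence $1/n\le\varepsilon\to0$ such that, w.h.p.,
$$M_1\ge1,\qquad\sum_j\sigma_j^\alpha|w_j|^\alpha\le\varepsilon M_1^\alpha.\tag{6}$$
Let $A$ have rows $a_i=q_i$. The set $\mathcal N=\{i:s_i=-1\}$ has at least $\eta n/2$ elements w.h.p., and $a_i\cdot w\ge M_1$ for $i\in\mathcal N$. Take $\ell$ from Lemma 13. If $p\le\ell$, that lemma already gives a contradiction, so assume $p>\ell$.

**Step 1: a flat matrix.** Put $\tilde\sigma_j=0$ for $j\le k$, and $\tilde\sigma_j=\min(\sigma_j,\sigma_\ell)$ for $j>k$. Rescale so that $\sum_j\tilde\sigma_j^\alpha=1$. Let $\Theta=\mathrm{diag}(\tilde\sigma_j/\sigma_j)$. Then $\tilde A=A\Theta$ is flat, because $\tilde\sigma_j^\alpha\le1/(\ell-k)$. Also $\Lambda_k\ge1$, so
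$$n\sigma_j^\alpha\ge1/C_0\qquad(j\le k).\tag{7}$$
Apply Lemma 12 to $\tilde A$ with $e=\Theta\mu$, and put $D=\Theta\Pi\tilde A^TK^{-1}$. Then $ADy=y$, $\mu\cdot Dy=0$ and $\|Dy\|^2\le y^TK^{-1}y$. Since $D\mathbf 1$ is feasible, $\|w\|=O_P(\sqrt n)$.

**Step 2: columns with one large entry.** Choose $C_1\ge1$ so that $\sum_{i\le n}\xi_{ij}^2\le C_1^2n^{2/\alpha}$ with probability at least $1/2$. Fix $t>C_1$. Call $j\le k$ *special* if some $i(j)\in\mathcal N$ satisfies
$$|\xi_{i(j)j}|>tn^{1/\alpha},\qquad\sum_{l\ne i(j)}\xi_{lj}^2\le C_1^2n^{2/\alpha}.$$
The index $i(j)$ is then unique. Given $s$, the columns are special independently, each with probability at least $\eta t^{-\alpha}/8$, and the $i(j)$ are independent and uniform on $\mathcal N$.

Put $h=\lfloor\theta\eta t^{-\alpha}n/100\rfloor$. W.h.p. there are at least $4h$ special columns, and $2h$ of them have distinct rows $i(j)$. Divide these into sets $J_1,J_2$ of size $h$, by a rule that uses only $s$ and the moduli of the entries in the first $k$ columns.

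Fix $J\in\{J_1,J_2\}$ and let $I=i(J)$. Define $u_j=1/A_{i(j)j}$ on $J$, and $u_j=0$ elsewhere. Write $Au=\mathbf 1_I+f$. Sign averaging gives $\mathbb E\|f\|^2\le C_1^2h/t^2$. The pair $(I,f)$ is independent of $\tilde A$. The vector
$$g=u-D\mathbf 1_I-Df$$
satisfies $Ag=0$ and $\mu\cdot g=\mu\cdot u$.

**Step 3: the sign of $w\cdot g$.** We bound the three terms in turn.

By (6) and (7), at most $C_0n\sqrt\varepsilon$ indices $j\le k$ have $|w_j|>\varepsilon^{1/(2\alpha)}M_1$. By (7), $\|u\|_\infty\le C$. Therefore
$$|w\cdot u|\le Cn\varepsilon^{1/(2\alpha)}M_1+C(n\sqrt\varepsilon)^{1/2}\|w\|=o_P(nM_1).$$

By Lemma 12(a), with probability at least $0.99-o(1)$,
$$|w\cdot Df|\le C\sqrt{nh}/t\le C_2\,h\,t^{\alpha/2-1},$$
where $C_2$ does not depend on $t$.

By Lemma 12(c),
$$w\cdot D\mathbf 1_I=\Theta w\cdot\sum_{i\in I}\tilde a_i/R_i+o_P(n).$$
Now $\tilde a_i\cdot\Theta w=a_i\cdot w-a_i\cdot(w-\Theta^2w)$. The vector $w-\Theta^2w$ is supported on the first $\ell$ coordinates and obeys the bound in (6). By Lemma 13, $\tilde a_i\cdot\Theta w\ge M_1/2$ for all $i\in\mathcal N$ outside a set $\mathcal B$ of size $o_P(n)$.

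To discard these rows, let $\mathcal B'=\{i:R_i<\varepsilon'\}$, where $\varepsilon'\to0$ slowly enough. Sign averaging and Lemma 12(b,d) give
$$\Big\|\sum_{I\cap\mathcal B'}\frac{\tilde a_i}{R_i}\Big\|^2=O_P\Big(\varepsilon'\sum_iR_i^{-2}\Big)=o_P(n),$$
$$\Big\|\sum_{(I\cap\mathcal B)\setminus\mathcal B'}\frac{\tilde a_i}{R_i}\Big\|^2\le\frac{|\mathcal B|+F}{\varepsilon'}=o_P(n).$$
Also $|\mathcal B\cup\mathcal B'|=o_P(n)$, so $\sum_{\mathcal B\cup\mathcal B'}R_i^{-1}=o_P(n)$ by Cauchy–Schwarz. Thus $w\cdot D\mathbf 1_I\ge\kappa_1hM_1/2-o_P(nM_1)$.

Since $\alpha<2$, we can fix $t$ so that $C_2t^{\alpha/2-1}<\kappa_1/4$. Then, with probability at least $0.9$ for large $n$, we have $w\cdot g<0$ for both choices of $J$.

**Step 4: contradiction.** The vector $w$ lies in the span of the samples, so $w=A^T\lambda+b\mu$ for some $\lambda$ and $b$. Hence $w\cdot g=b\,\mu\cdot u$. By Step 3, the two values of $\mu\cdot u$ have the same nonzero sign with probability at least $0.9$.

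However, negating the columns in $J_1$ preserves the law of $A$ and the sets $J_1,J_2$, and it reverses only the first value. That probability is therefore at most $1/2$. ∎

### B.6 Proof of Lemma 14

Normalize $\|\lambda\|_\alpha=1$. Let $N(y)=\#\{j:|v_j|^\alpha>y\}$, and let $\bar N(y)$ be its mean for fixed $\lambda$. Proposition 17, applied to the $p$ columns, shows that w.h.p., for all $\lambda$ and $y$,
$$|N-\bar N|\le C\big(\sqrt{\bar NnL}+nL\big).$$
By Lemma 10, $\bar N(y)\le C/y$ for all $y$, and $\bar N(y)=(1+o(1))/y$ uniformly for $y\ge L/p$. This proves (c).

Put $y_0=L/p$, $y_1=1/(nL^2)$ and $y_2=1/(nL)$. We split the integral $\|v\|_\alpha^\alpha=\int_0^\infty N(y)\,dy$ at these points.

- On $[0,y_0]$ and $[y_1,y_2]$, we have $N\le\min(p,C/y)$, which contributes $O(\log L)$. This also proves (d).
- On $[y_0,y_1]$, we have $N=(1+o(1))/y$, which contributes $(1+o(1))L$.
- Above $y_2$, at most $CnL$ coordinates contribute. By Hölder's inequality, their total is at most $(CnL)^{1-\alpha/2}\|v\|^\alpha$.

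This proves (a). Part (b) follows from $\|v\|^2\ge N(y_1)y_1^{2/\alpha}\ge y_1^{2/\alpha-1}/2$. ∎

### B.7 Proof of Lemma 15

**Step 1: the dual problem.** Let $Z=A+s\nu^T$. The dual solution $\lambda$ maximizes $\mathbf 1\cdot\lambda-\frac12\lambda^T(ZZ^T+\gamma I)\lambda$ over $\lambda\ge0$, and
$$w=v+b\nu,\qquad v=A^T\lambda,\qquad b=s\cdot\lambda.$$
Put $\epsilon=\|P\nu\|/\|\nu\|$, which is $O_P(\sqrt\delta)$ by Lemma 12(c). Since $|\nu\cdot v|\le\epsilon\|\nu\|\|v\|$, the quadratic form is at least $(1-\epsilon)(\|\lambda\|_K^2+b^2\|\nu\|^2)$ for every $\lambda$. It is thus positive definite w.h.p., and $w$ exists. At the optimum the form equals $\mathbf 1\cdot\lambda\le\|\mathbf 1\|_{K^{-1}}\|\lambda\|_K$. Therefore
$$\|w\|\le\|\lambda\|_K+|b|\|\nu\|=O_P(\sqrt n).\tag{8}$$

The optimality conditions defining $\Phi$ give
$$\|\Phi(u)-\Phi(u')\|_K^2\le(u-u')\cdot(\Phi(u)-\Phi(u')).$$
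So $\Phi$ is monotone, and is $1$-Lipschitz from $\|\cdot\|_{K^{-1}}$ to $\|\cdot\|_K$.

Since $(ZZ^T+\gamma I)\lambda=K\lambda+bA\nu+Ms$, we have $\lambda=\Phi(\mathbf 1-Ms-bA\nu)$. As $\|A\nu\|_{K^{-1}}\le\|P\nu\|$,
$$\|\lambda-\Phi(\mathbf 1-Ms)\|_K\le\epsilon|b|\|\nu\|=O_P(\sqrt{n\delta}).\tag{9}$$
For $u\ge0$ we have $\Phi(KR^{-1}u)=R^{-1}u$. Lemma 12(a), applied to $\mathbf 1$ and $s$, then gives
$$\sup_{|t|\le1}\|\Phi(\mathbf 1-ts)-R^{-1}(\mathbf 1-ts)\|_K=O_P(\sqrt n\,\delta^{\alpha/8}).\tag{10}$$

**Step 2: an equation for $M$.** By (10) and Lemma 12(a,b), uniformly for $|t|\le1$,
$$s\cdot\Phi(\mathbf 1-ts)=n\kappa_1(\rho-t)+o_P(n).$$
The left side is nonincreasing in $t$ on all of $\mathbb R$. By (9), its value at $t=M$ is $b+o_P(n)$. Thus $|M|>1$ would force $bM\le-cn$. But by (8),
$$bM=b^2\|\nu\|^2+b\,\nu\cdot v\ge-o_P(n).$$
Hence $|M|\le1$ w.h.p. Using (9) again,
$$b=n\kappa_1(\rho-M+o_P(1)),\qquad M=(1+O(\epsilon^2))\,b\|\nu\|^2+\zeta(M).\tag{11}$$
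Eliminating $b$ gives
$$M=(1+o_P(1))m+\zeta(M)/(1+\omega).$$

The path $V(t)=A^T\Phi(\mathbf 1-ts)$ has $\|V(0)\|\le\|\mathbf 1\|_{K^{-1}}$ and Lipschitz constant at most $\|s\|_{K^{-1}}$. Both bounds are $O_P(\sqrt n)$. Signed permutations of the columns of $A$ preserve $K$ and the law of $A$. Averaging over them turns $\zeta(0)^2+\int_{-1}^1\zeta'(t)^2dt$ into
$$\frac{\|\nu\|^2}p\Big(\|V(0)\|^2+\int_{-1}^1\|V'(t)\|^2dt\Big)=O_P(\omega/p).$$
So $\sup_{|t|\le1}|\zeta(t)|=O_P(\sqrt{\omega/p})$. The Lipschitz bound also gives $|\zeta(M)-\zeta(0)|=O_P(\sqrt\omega)|M|$. This proves (a).

**Step 3: the $\ell^\alpha$ norm.** Put $b_*=m/\|\nu\|^2$, $\lambda_*=R^{-1}(\mathbf 1-ms)$ and $v_*=A^T\lambda_*$. The target value is
$$Q:=pm^\alpha X_n=b_*^\alpha\|\nu\|_\alpha^\alpha+nL\kappa_\alpha\,\mathbb E(1-ms_1)^\alpha\ge cnL.$$
For every $\alpha>0$, if $\|z\|_\alpha^\alpha=O(Q)$ and $\|z'-z\|_\alpha^\alpha=o(Q)$, then $\|z'\|_\alpha^\alpha=\|z\|_\alpha^\alpha+o(Q)$. We use this fact for three replacements.

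First, we replace $v$ by $v_*$. By (9), (10) and Lemma 14(b),
$$\|\lambda-R^{-1}(\mathbf 1-Ms)\|_\alpha^\alpha=O_P(nL^{2-\alpha}\delta^{\alpha^2/8})=o_P(n).$$
As $M-m=o_P(1)$, it follows that $\|\lambda-\lambda_*\|_\alpha^\alpha=o_P(n)$. Both $\|v\|$ and $\|v_*\|$ are $O_P(\sqrt n)$. Lemmas 14(a) and 12(b) give
$$\|v-v_*\|_\alpha^\alpha=o_P(nL),\qquad\|v_*\|_\alpha^\alpha=(1+o_P(1))\,nL\kappa_\alpha\,\mathbb E(1-ms_1)^\alpha.$$

Second, we replace $b$ by $b_*$. Use the first identity of (11) if $\omega\le1$, and the second if $\omega>1$. In both cases,
$$b/b_*=1+o_P(1)+O_P(\sqrt{\omega/p}).$$
The last term is negligible if $\omega=o(p)$. In general, $\|\nu\|_\alpha\le p^{1/\alpha-1/2}\|\nu\|$ gives
$$\big(b_*\sqrt{\omega/p}\,\|\nu\|_\alpha\big)^\alpha\le Cn^{\alpha/2}p^{1-\alpha},$$
which is $o(nL)$ when $p^{1-\alpha}\le n^{1-\alpha/2}$. So under either hypothesis, $\|(b-b_*)\nu\|_\alpha^\alpha=o_P(Q)$.

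Third, we separate the supports. Let $J$ be the set in Lemma 14(d) for $\lambda_*$. Its law is permutation invariant and $|J|\le Cp/L$ w.h.p., so $\|\nu_J\|_\alpha^\alpha=o_P(\|\nu\|_\alpha^\alpha)$. We may therefore replace $w$ by $b_*\nu_{J^c}+(v_*)_J$. These two vectors have disjoint supports, so the $\alpha$-th powers of their norms add, giving $(1+o_P(1))Q$. ∎

### B.8 Proof of Lemma 16

The function $\Psi$ is continuous and decreases to zero. By enlarging $x$, we may assume $\Psi(x)\le1$. Write $z_j=|\nu_j|/x$ and $\psi(y)=\min(y^\alpha,y^2)$.

**Step 1: reduction to an i.i.d. sum.** Let $\Delta=A^T(\Phi(\mathbf 1)-R^{-1}\mathbf 1)$. By (10), $\|\Delta\|^2=O_P(n\delta^{\alpha/4})$. By Lemma 14(b), $\|\Phi(\mathbf 1)-R^{-1}\mathbf 1\|_\alpha^\alpha=o_P(n)$. We claim that, uniformly in $y>0$,
$$\sum_l\min(1,y^2\Delta_l^2)=o_P(n)\,\psi(y).$$
For $y\le L^{2/\alpha}$, bound the sum by $y^2\|\Delta\|^2$. For larger $y$, integrating Lemma 14(c) bounds it by $o_P(n)y^\alpha+CnL$. This proves the claim.

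The average of $\min(1,(\nu\cdot\Delta/x)^2)$ over signed column permutations is at most
$$\frac1p\sum_{j,l}\min(1,z_j^2\Delta_l^2)=o_P(\Psi(x)).$$
Hence $\zeta(0)/x=\sum_i\chi_i+o_P(1)$, where the variables $\chi_i=a_i\cdot\nu/(xR_i)$ are i.i.d. and symmetric.

**Step 2: the size of the summands.** We show that
$$c\,\Psi(x)\le n\,\mathbb E\min(1,\chi_1^2)\le C\,\Psi(x)+o(1).\tag{12}$$
Let $a$ denote one row, with entries $a_j$, and put $R_{-j}=\|a\|^2-a_j^2$. By the Jensen and Paley–Zygmund inequalities over the signs,
$$\mathbb E\min(1,\chi_1^2)\asymp\mathbb E\min\Big(1,\sum_jz_j^2a_j^2/\|a\|^4\Big).$$

For the upper bound, use $a_j^2/\|a\|^4\le(R_{-j}^{-1}+R_{-j}^{-2})\min(1,a_j^2)$. Since $R_{-j}$ is independent of $a_j$, Lemmas 21 and 10(a) bound the contribution of $j$ by $C\psi(z_j)/p+Ce^{-cp}$.

For the lower bound, let $Y_j=\min(1,z_j^2a_j^2)1_{\{|a_j|\le1\}}$ and $h_j=\min(1,1/z_j)$. The bound $\Psi(x)\le1$ implies $ph_j^\alpha\ge n$. Considering the event $h_j/2<|a_j|\le h_j$ shows that $\mathbb EY_j\asymp\psi(z_j)/p$. In particular, $\sum_j\mathbb EY_j=O(1/n)$. So the event
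$$E_j=\Big\{\sum_{l\ne j}Y_l\le1,\ R_{-j}\le C\Big\}$$
has probability at least $1/2$, and it is independent of $a_j$. If some $Y_j1_{E_j}$ is positive, then $\|a\|^2\le C+1$ and $\sum_lY_l\le2$. Therefore
$$\min\Big(1,\sum_jz_j^2a_j^2/\|a\|^4\Big)\ge c\sum_jY_j1_{E_j}.$$
Taking expectations proves (12).

**Step 3: conclusion.** The first assertion follows from (12) and Proposition 20(b). For the second, suppose that $\mathbb P[\zeta(0)<-x]\to0$. By symmetry, $\mathbb P[|\sum_i\chi_i|>2]\to0$. Every limit law of the sum then has bounded support, so it is the point mass at zero. By Proposition 20(b) and (12), $\Psi(x)\to0$. ∎

### B.9 Proofs of Theorems 6 and 7

*Proof of Theorem 6.* Condition (i) is necessary by Theorem 4(b), so assume it. Conditions (ii) and (iii) together are equivalent to $X_n\to0$. Condition (iv) is equivalent to $\Psi(\omega)\to0$. Along subsequences there are two cases.

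Suppose $\omega\ge c$. Lemma 15 gives $M\ge c'$ w.h.p. Also $\|w\|_\alpha/p^{1/\alpha}\le\|w\|/\sqrt p=o_P(1)$. By (2), overfitting is benign. Conditions (ii)–(iv) hold as well, since their left sides are $O(\delta L/\omega^\alpha)$, $O(\sqrt{\delta/\omega})$ and $O(1/(p\omega))$.

Suppose $\omega\to0$, so that $m\asymp\omega$. If (iv) fails, Lemma 16 with $x=2m$ and Lemma 15(a) give $\mathbb P[M<0]\not\to0$. Overfitting is then not benign. If (iv) holds, the same lemmas give $M=(1+o_P(1))m$, and Lemma 15(b) yields
$$\|w\|_\alpha^\alpha/(pM^\alpha)=(1+o_P(1))X_n.\tag{13}$$
By (2), overfitting is benign exactly when $X_n\to0$.

Finally, let $\alpha\ge1$. By Hölder's inequality,
$$\Big(\frac{\|\mu\|_\alpha}{\|\mu\|^2}\Big)^{2\alpha}\le\frac{p^{2-\alpha}}{\|\mu\|^{2\alpha}}\le\frac{pn^{1-\alpha}}{\|\mu\|^{2\alpha}},$$
so (ii) implies (iii). The left side of (iv) is at most $n^{1-\alpha}\|\mu\|_\alpha^\alpha/\|\mu\|^{2\alpha}$, so (iii) implies (iv). ∎

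*Proof of Theorem 7.* The hypotheses allow us to use Lemma 15(b). In particular, $\|w\|_\infty=O_P(\sqrt n)=o_P(\|w\|_\alpha)$, so Lemma 10(b) applies to every scalar multiple of $w$.

If $p\omega\to\infty$, Lemma 15(a) gives $M=(1+o_P(1))m$, and (13) holds. The result follows from (1) and Lemma 10(b).

If $p\omega=O(1)$, the hypotheses give $p^{1-\alpha}\le n$, that is, $\delta\ge p^{-\alpha}$. Both $m$ and $|M|$ are $O_P(1/p)$, while $\|w\|_\alpha^\alpha/p\ge c\delta L$ w.h.p. Hence $X_n\to\infty$ and $\mathrm{Err}(w_\gamma)\to1/2=\eta+\rho G(\infty)$. ∎

### B.10 Proofs of Corollaries 5 and 9

*Proof of Corollary 5.* Since $r_k\le p$, condition (A1) requires $p/n\to\infty$. If $\alpha\tau>2$, then $r_k\le C(k+1)$ and (A1) fails. If $\alpha\tau\le2$, then $r_k\ge(k+1)\log(p/(k+1))$, and $k=\lceil n/\sqrt{\log(p/n)}\rceil$ verifies (A1). Theorem 4 gives the first claim.

Now let the $\xi_j$ be Gaussian and $\tau>1$. Fix an integer $B\ge3$. If $p>Bn$, we can interpolate using the first $3n$ coordinates, orthogonally to $\mu$. An $n\times(3n-1)$ Gaussian matrix has least singular value at least $c\sqrt n$ w.h.p. [21], so $\|w\|^2\le Cn^\tau$.

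By Chevet's inequality [21], w.h.p. the matrix $(\xi_{ij})_{j\le Bn}$ has squared operator norm at most $CBn$, and $(\sigma_j\xi_{ij})_{j>Bn}$ has squared operator norm at most $C(Bn)^{1-\tau}$. When $M>0$, the constraints at the noisy samples give
$$\frac{\eta n}2(1+M)^2\le\sum_i(q_i\cdot w)^2\le CBn\sum_j\sigma_j^2w_j^2+CB^{1-\tau}n.$$
The last term is absent if $p\le Bn$. For large $B$, it follows that $\sum_j\sigma_j^2w_j^2\ge cM^2$. By (1), the error stays bounded away from $\eta$. ∎

*Proof of Corollary 9.* Here $\omega^\alpha\asymp\delta L\to0$, so $X_n\to x\kappa_\alpha/(\rho\kappa_1)^\alpha$. Differentiating gives
$$\frac d{d\gamma}\log\frac{\kappa_\alpha}{\kappa_1^\alpha}=\alpha\Big(\frac{\kappa_2}{\kappa_1}-\frac{\kappa_{\alpha+1}}{\kappa_\alpha}\Big).$$
Since $S$ is not constant, $\theta\mapsto\kappa_\theta$ is strictly log-convex. Hence $\kappa_{\theta+1}/\kappa_\theta$ is strictly increasing in $\theta$, and the derivative has the sign of $1-\alpha$. ∎
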